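# A short proof of the approximation rates for recurrent encoder-decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jiang and Li (2022) bounded the error of linear recurrent encoder-decoders in terms of the smoothness, memory and singular values of the target. Their proof combines a multivariate Jackson theorem with a perturbation analysis of proper orthogonal decompositions. We give a short proof that needs neither. We project the target orthogonally onto polynomials and truncate the singular value decomposition of the resulting matrix. Parseval's identity controls the first step. The second is immediate, because projections cannot increase singular values. The bound obtained is sharper than the original and has explicit constants. We also show that three normalisations in the printed statement need correction.

## 1 Introduction

A recurrent encoder-decoder stores its input in a coding vector and generates its output from that vector alone (Cho et al., 2014). Its capacity depends on the encoder width $m_E$, the decoder width $m_D$ and the coding dimension $N$.

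The main theorem of Li, Jiang and Li (2022), henceforth LJL, quantifies this dependence for linear models. Put $\bar m=\min\{m_E,m_D\}$. For a target with $d$ input channels, smoothness $\alpha$, memory decay rate $\beta$, size $\gamma$ and singular values $\sigma_n$, their Theorem 4.3 bounds the error for $N\le\bar m$ by

$$
\frac{C(\alpha)\gamma d}{\beta^2}\Bigg\{\big(1+\sqrt{\bar m-N}\big)\Big(\frac1{m_E^{\alpha}}+\frac1{m_D^{\alpha}}\Big)+\Big(\sum_{n=N+1}^{\bar m}\sigma_n^2\Big)^{1/2}+\Big(\sum_{n=N+1}^{\bar m}\sigma_n\Big)^{1/2}\Big(\frac1{m_E^{\alpha/2}}+\frac1{m_D^{\alpha/2}}\Big)\Bigg\}. \tag{1}
$$

LJL first approximate a transformed kernel uniformly by a polynomial. That polynomial may have larger singular values than the kernel, so they estimate each discrepancy and add the estimates up. We take the polynomial to be the orthogonal projection of the kernel. Its singular values are then automatically no larger, and its error is a one-variable Fourier computation.

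This paper makes two contributions.

1. We give a short, self-contained proof of the theorem in a stronger form, without the term $\sqrt{\bar m-N}$ and without the last summand of (1). The same construction yields the other two theorems of LJL.
2. We correct the normalisation of (1) in $\gamma$, $\beta$ and $d$, and show by examples that each correction is necessary.

**Organisation.** Section 2 credits the ideas we use and Section 3 fixes the setting. Section 4 states the results, numbered as in LJL. The whole proof of the main theorem is in Appendices A, C and D.1.

**Notations.** We write $\|\cdot\|_p$ for the $L^p$ norm on the unit interval or unit square. The polynomials of degree less than $m$ form the space $\mathcal P_m$, and $\Pi_m$ is the orthogonal projection of $L^2[0,1]$ onto it. A function $R\in L^2([0,1]^2)$ is identified with the compact operator $\phi\mapsto\int_0^1R(\cdot,v)\phi(v)\,dv$. Thus $\Pi_mR$ projects $R$ in its first variable and $R\Pi_m$ projects it in its second. The singular values $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ of a compact operator $T$ are the square roots of the positive eigenvalues of $T^*T$, continued by zeros if there are finitely many.

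## 2 Related work

The functional framework is due to Li et al. (2021), who obtained rates for linear RNNs by turning exponential sums into polynomials. LJL extended this to two time variables. We take from them the change of variables, the diagonal realisation of polynomials, the stacking of input channels, and the plan of approximating first and reducing the rank afterwards. The survey of Jiang et al. (2023) summarises their estimate in terms of width and effective rank, and we claim no priority for that two-term reading. Jiang & Li (2024) use a related decomposition for transformers. We know of no proof of the encoder-decoder rate other than the original.

Our two tools are standard elsewhere. The cosine substitution is the classical passage from trigonometric to algebraic approximation (Jackson, 1930). Truncating a singular value decomposition (SVD) after a projection is common in numerical linear algebra, and Halko et al. (2011, Section 9) analyse it through the same monotonicity of singular values. For bivariate functions, Griebel & Harbrecht (2014) relate the SVD to smoothness, and De Vuyst & Toumi (2017) truncate the SVD of a tensor interpolant. Our contribution is to show that these two tools can replace most of the argument of LJL.

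## 3 Problem formulation

**Functional formulation of temporal modelling.** Inputs belong to $\mathcal X=C_0((-\infty,0],\mathbb R^d)$, with norm $\sup_s\|x_s\|_\infty$. A *target* is a family $\boldsymbol H=\{H_t:t\ge0\}$ of continuous linear functionals on $\mathcal X$ whose outputs $t\mapsto H_t(\boldsymbol x)$ are bounded and continuous, and for which
$$\|\boldsymbol H\|:=\int_0^\infty\|H_t\|\,dt<\infty .$$
By the Riesz representation theorem, there are unique finite signed Borel measures $\mu_{t,i}$ on $[0,\infty)$ such that
$$H_t(\boldsymbol x)=\sum_{i=1}^d\int x_{-s,i}\,d\mu_{t,i}(s),\qquad \|H_t\|=\sum_{i=1}^d|\mu_{t,i}|([0,\infty)).$$

**Definition 3.1.**

1. A target has *kernel* $\rho\in L^1([0,\infty)^2,\mathbb R^d)$ if $d\mu_{t,i}(s)=\rho_i(t,s)\,ds$ for all $i$ and almost all $t$.
2. A target is *regular* if $H_t(\boldsymbol x^{(n)})\to0$ for every $t$ and every bounded sequence of inputs tending to zero almost everywhere.

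Boundedness of the sequence is explicit in Li et al. (2021) and implicit in LJL's use of dominated convergence. Requiring it can only enlarge the class of regular targets.

**The RNN encoder-decoder model.** The encoder is $\dot h_s=Wh_s+Ux_s$ for $s\le0$, with $h_{-\infty}=0$. The decoder is $\dot g_t=Vg_t$ for $t\ge0$, with $g_0=PQh_0$ and output $c^\top g_t$. The state $h_s$, the state $g_t$ and the coding vector $Qh_0$ have dimensions $m_E$, $m_D$ and $N$. All eigenvalues of $W$ and $V$ have negative real parts.

These models form the class $\widehat{\mathcal H}_{m_E,m_D,N}$, and $\widehat{\mathcal H}$ is the union of all such classes. A model has the kernel
$$\hat\rho_i(t,s)=c^\top e^{Vt}PQe^{Ws}Ue_i, \tag{2}$$
where $e_1,\dots,e_d$ is the standard basis. For a target with kernel $\rho$, the formula for $\|H_t\|$ gives
$$\|\boldsymbol H-\widehat{\boldsymbol H}\|=\sum_{i=1}^d\int_0^\infty\!\!\int_0^\infty|\rho_i-\hat\rho_i|\,dt\,ds. \tag{3}$$

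**The transformed kernel.** Given a time scale $c_0>0$, set
$$u=e^{-t/c_0},\qquad v=e^{-s/c_0},\qquad R_i(u,v)=\frac{\rho_i(t,s)}{uv},\qquad (u,v)\in(0,1]^2. \tag{4}$$

## 4 Approximation results

### 4.1 Universal approximation

We begin with density. The rates do not depend on this result, which is proved in Appendix B.

**Theorem 4.1.** *For every regular target $\boldsymbol H$ and every $\epsilon>0$, some $\widehat{\boldsymbol H}\in\widehat{\mathcal H}$ satisfies $\|\boldsymbol H-\widehat{\boldsymbol H}\|<\epsilon$.*

### 4.2 General approximation rates

The response of a target to the step input $e_i\mathbf 1_{(-\infty,-s]}$ is $y_i(t,s):=\mu_{t,i}([s,\infty))$. The hypothesis of LJL is that, for some integer $\alpha\ge1$, some $\beta>0$ and all $i$,
$$y_i\in C^{\alpha+1}([0,\infty)^2),\qquad e^{\beta(t+s)}\partial_t^k\partial_s^l y_i\to0\ \text{ as }t+s\to\infty\quad(l\ge1,\ k+l\le\alpha+1). \tag{5}$$
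Put $\rho_i=-\partial_sy_i$. Then $\mu_{t,i}([a,b))=\int_a^b\rho_i(t,s)\,ds$ for all $0\le a<b$, so $\rho$ is the kernel of the target. By (5), there is a finite $\gamma$ such that
$$|\partial_t^k\rho_i|,\ |\partial_s^k\rho_i|\ \le\ \gamma\beta^ke^{-\beta(t+s)}\qquad(0\le k\le\alpha,\ 1\le i\le d). \tag{6}$$
The constant $\gamma$ used in LJL's proof, defined in their equation (36), is admissible here. For the rates we fix
$$c_0=(\alpha+1)/\beta,\qquad C_\alpha=(2\alpha+1)!\,.$$

**Theorem 4.2.** *Let a target satisfy (5), and let $\gamma$ satisfy (6). For all positive integers $m_E,m_D$ and $N\ge\bar m$, there is $\widehat{\boldsymbol H}\in\widehat{\mathcal H}_{dm_E,m_D,dN}$ with*
$$\|\boldsymbol H-\widehat{\boldsymbol H}\|\le c_0^2\,C_\alpha\gamma d\Big(\frac1{m_E^\alpha}+\frac1{m_D^\alpha}\Big).$$

The proof is in Appendix C. The encoder width and coding dimension are counted per input channel, as in LJL's construction (their equations (105)–(108)).

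### 4.3 Approximation rates via temporal product structure

For $N<\bar m$, the error also involves the singular values of the transformed kernel (4). These are the singular values defined in Appendix D of LJL, with the same $c_0$.

**Theorem 4.3 (Main theorem).** *Let a target satisfy (5), and let $\gamma$ satisfy (6). For all positive integers $m_E,m_D$ and $N\le\bar m$, there is $\widehat{\boldsymbol H}\in\widehat{\mathcal H}_{dm_E,m_D,dN}$ with*
$$\|\boldsymbol H-\widehat{\boldsymbol H}\|\le\frac{(\alpha+1)^2}{\beta^2}\sum_{i=1}^d\Bigg\{C_\alpha\gamma\Big(\frac1{m_E^\alpha}+\frac1{m_D^\alpha}\Big)+\Big(\sum_{n=N+1}^{\bar m}\sigma_n(R_i)^2\Big)^{1/2}\Bigg\}. \tag{7}$$
*The model has $dN(m_E+m_D)$ trainable parameters. All its other entries depend only on $\alpha$, $\beta$ and the dimensions.*

The proof is in Appendix D.1.

**Comparison with the original bound.** Take any $\gamma\ge1$ satisfying (6), and let $\sigma_n=\max_i\sigma_n(R_i)$. Then (7) implies (1) with $C(\alpha)=(\alpha+1)^2C_\alpha$, even after $\sqrt{\bar m-N}$ and the last summand are deleted. This improves the rate. If each $R_i$ has rank at most a fixed $N$ and $m_E=m_D=m$, then (7) gives $O(m^{-\alpha})$, whereas (1) gives $O(m^{1/2-\alpha})$.

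**Remark 4.1 (Normalisations).** The printed statement of LJL differs from what their argument yields in three places. Appendix E shows that the literal statement is false in each.

- **(a)** In (1), the singular value tail is multiplied by $\gamma$. This is harmless for $\gamma\ge1$ but fails for small $\gamma$. The bound (7) holds for every admissible $\gamma$.
- **(b)** The statement defines $\gamma$ from the step responses, as
$$\gamma_y=\max_i\max_{k+l\le\alpha+1}\sup_{t,s\ge0}\beta^{-k-l}e^{\beta(t+s)}|\partial_t^k\partial_s^ly_i|,$$
while the proof defines it from $\rho$. One may take $\gamma=\beta\gamma_y$ in (6), so the correct prefactor is $\gamma_y/\beta$ rather than $\gamma_y/\beta^2$.
- **(c)** The statement names the class $\widehat{\mathcal H}_{m_E,m_D,N}$, while the construction multiplies the encoder width and coding dimension by $d$. For $d=1$ there is no difference.

Our proof also covers the smaller class in (c), with a different dependence on $d$. Regard $R=(R_1,\dots,R_d)$ as the operator $(\phi_i)\mapsto\sum_iR_i\phi_i$ from $L^2([0,1],\mathbb R^d)$ to $L^2[0,1]$.

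**Corollary 4.1.** *Under the hypotheses of Theorem 4.3, there is $\widehat{\boldsymbol H}\in\widehat{\mathcal H}_{m_E,m_D,N}$ with*
$$\|\boldsymbol H-\widehat{\boldsymbol H}\|\le c_0^2\Bigg\{C_\alpha\gamma d\Big(\frac{(2d)^\alpha}{m_E^\alpha}+\frac1{m_D^\alpha}\Big)+\sqrt d\,\Big(\sum_{n=N+1}^{\bar m}\sigma_n(R)^2\Big)^{1/2}\Bigg\}.$$

**Comparison with the original proof.** The Riesz theorem and the SVD of a compact operator are needed to state Theorem 4.3. Beyond them, we use only calculus, linear algebra and Parseval's identity.

| Step | LJL | This paper |
|---|---|---|
| Existence of the kernel | Regularity and the Radon–Nikodym theorem | Differentiate the step response |
| Smoothness of $R_i$ | All mixed derivatives and their boundary limits | One identity in one variable |
| Polynomial approximation | Multivariate Jackson theorem (cited) and a boundary correction | Parseval's identity |
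| Rank reduction | An error identity for the decomposition, a finite-rank lemma, the min-max principle and a perturbation estimate | A matrix SVD and a dimension count |

## 5 Conclusion

The error of a linear recurrent encoder-decoder splits into a projection error, governed by the widths, and a singular value tail, governed by the coding dimension. Orthogonal projection keeps these two errors separate. This shortens the proof and removes the interaction terms from the original bound.

**Reproducibility statements.** No numerical computation is used. The proofs are located as follows.

| Result | Location |
|---|---|
| Realisation of polynomials | Appendix A |
| Theorem 4.1 | Appendix B |
| Theorem 4.2 | Appendix C |
| Theorem 4.3 | Appendix D.1 |
| Corollary 4.1 | Appendix D.2 |
| Examples for Remark 4.1 | Appendix E |

## References

K. Cho, B. van Merriënboer, C. Gulcehre, D. Bahdanau, F. Bougares, H. Schwenk, and Y. Bengio. Learning phrase representations using RNN encoder-decoder for statistical machine translation. In *Conference on Empirical Methods in Natural Language Processing*, pp. 1724–1734, 2014.

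F. De Vuyst and A. Toumi. A mixed EIM-SVD tensor decomposition for bivariate functions. arXiv:1711.01821, 2017.

M. Griebel and H. Harbrecht. Approximation of bi-variate functions: singular value decomposition versus sparse grids. *IMA Journal of Numerical Analysis*, 34(1):28–54, 2014.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

D. Jackson. *The Theory of Approximation*. American Mathematical Society, 1930.

H. Jiang and Q. Li. Approximation rate of the transformer architecture for sequence modeling. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2305.18475.

H. Jiang, Q. Li, Z. Li, and S. Wang. A brief survey on the approximation theory for sequence modelling. *Journal of Machine Learning*, 2(1):1–30, 2023.

Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. In *International Conference on Learning Representations*, 2021. arXiv:2009.07799.

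Z. Li, H. Jiang, and Q. Li. On the approximation properties of recurrent encoder-decoder architectures. In *International Conference on Learning Representations*, 2022.

## A Properties of model functionals

In the variables (4), every polynomial is the transformed kernel of a model.

**Lemma A.1.** *Let $\boldsymbol H$ have a kernel, and let $c_0>0$. For $1\le i\le d$, let*
$$p_i(u,v)=\sum_{j=1}^{m_D}\sum_{k=1}^{m_E}[M_i]_{jk}u^{j-1}v^{k-1}.$$
*If the $m_D\times dm_E$ matrix $M=(M_1,\dots,M_d)$ has rank at most $r$, then some $\widehat{\boldsymbol H}\in\widehat{\mathcal H}_{dm_E,m_D,r}$ satisfies*
$$\|\boldsymbol H-\widehat{\boldsymbol H}\|=c_0^2\sum_{i=1}^d\|R_i-p_i\|_1.$$

*Proof.* Factor $M=PQ$ through $\mathbb R^r$. Let $D_m=-\operatorname{diag}(1,\dots,m)/c_0$, let $\mathbf 1_m$ be the vector of $m$ ones, and take
$$V=D_{m_D},\qquad c=\mathbf 1_{m_D},\qquad W=I_d\otimes D_{m_E},\qquad U=I_d\otimes\mathbf 1_{m_E}.$$
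Then $c^\top e^{Vt}=(u,\dots,u^{m_D})$. The vector $e^{Ws}Ue_i$ equals $(v,\dots,v^{m_E})^\top$ in block $i$ and vanishes elsewhere. So (2) gives $\hat\rho_i=uv\,p_i(u,v)$. Substitute $dt\,ds=c_0^2\,du\,dv/(uv)$ in (3). □

## B Universal approximation

*Proof of Theorem 4.1.* Let $S\subset[0,\infty)$ be a nonempty compact set of Lebesgue measure zero. The inputs
$$x^{(n)}_{-s}=\max\{0,\,1-n\operatorname{dist}(s,S)\}\,e_i$$
converge boundedly to $\mathbf 1_S(s)e_i$. Dominated convergence and regularity give $\mu_{t,i}(S)=\lim_nH_t(\boldsymbol x^{(n)})=0$. By inner regularity of $|\mu_{t,i}|$, the measure $\mu_{t,i}$ vanishes on all Borel null sets. The Radon–Nikodym theorem therefore gives a density $\rho_t\in L^1([0,\infty),\mathbb R^d)$, of norm $\|H_t\|$.

For every $g$ in this space,
$$\|\rho_t-g\|_{L^1}=\sup_{\|\boldsymbol x\|\le1}\Big|H_t(\boldsymbol x)-\int_0^\infty g(s)^\top x_{-s}\,ds\Big|$$
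is a supremum of continuous functions of $t$, hence measurable. As $L^1$ is separable, $t\mapsto\rho_t$ is strongly measurable. It is integrable because $\|\boldsymbol H\|<\infty$, so it defines a kernel $\rho\in L^1([0,\infty)^2,\mathbb R^d)$.

Take $c_0=1$ in (4). Each $R_i$ belongs to $L^1([0,1]^2)$, where polynomials are dense. Choose $p_i$ with $\|R_i-p_i\|_1<\epsilon/d$ and apply Lemma A.1. □

## C General approximation rates

### C.1 Basics

**Lemma C.1.** *If $f\in C^\alpha((0,1])$ and $|f^{(k)}|\le K$ for $1\le k\le\alpha$, then $\|f-\Pi_mf\|_2\le2\,\alpha!\,K\,m^{-\alpha}$ for every $m\ge1$.*

*Proof.* The functions $f,\dots,f^{(\alpha-1)}$ are Lipschitz, so they extend to $0$. Put $u(\theta)=(1+\cos\theta)/2$ and $F=f\circ u$. Then $F$ is even and $2\pi$-periodic, and $F^{(\alpha-1)}$ is Lipschitz.

By the chain and product rules, $F^{(\alpha)}$ is almost everywhere a sum of at most $\alpha!$ terms. Each is some $f^{(k)}\circ u$, with $1\le k\le\alpha$, times a product of derivatives of $u$. Hence $|F^{(\alpha)}|\le\alpha!\,K$.

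Expand $F=\sum_{n\ge0}a_n\cos n\theta$. Since $\cos n\theta$ is a polynomial of degree $n$ in $u$, the sum over $n<m$ equals $q(u)$ for some $q\in\mathcal P_m$. Using $|u'|\le\frac12$ and Parseval's identity,
$$\|f-\Pi_mf\|_2^2\le\|f-q\|_2^2\le\frac\pi4\sum_{n\ge m}a_n^2\le\frac{\pi}{4m^{2\alpha}}\sum_{n\ge1}n^{2\alpha}a_n^2=\frac1{2m^{2\alpha}}\int_0^\pi|F^{(\alpha)}|^2\,d\theta .$$
The last expression is at most $\frac\pi2(\alpha!\,K\,m^{-\alpha})^2$. □

### C.2 Proofs

*Proof of Theorem 4.2.* **Step 1: derivatives.** For $g=g(t)$ and $u=e^{-t/c_0}$, we have $\partial_u(u^{-j}g)=-u^{-j-1}(c_0\partial_t+j)g$. Iterating,
$$\partial_u^kR_i=\frac{(-1)^k}{u^{k+1}v}\prod_{j=1}^k(c_0\partial_t+j)\,\rho_i .$$
Since $c_0\beta=\alpha+1$, (6) says that $|(c_0\partial_t)^l\rho_i|\le\gamma(\alpha+1)^l(uv)^{\alpha+1}$ for $l\le\alpha$. Hence, for $0\le k\le\alpha$,
$$|\partial_u^kR_i|\le\gamma\,u^{\alpha-k}v^\alpha\prod_{j=1}^k(\alpha+1+j)\le\frac{(2\alpha+1)!}{(\alpha+1)!}\,\gamma=:K.$$
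By symmetry, $|\partial_v^kR_i|\le K$ as well. Note that $2\,\alpha!\,K\le C_\alpha\gamma$.

**Step 2: projection.** Let $A_i=\Pi_{m_D}R_i\Pi_{m_E}\in\mathcal P_{m_D}\otimes\mathcal P_{m_E}$. Then
$$R_i-A_i=(R_i-\Pi_{m_D}R_i)+\Pi_{m_D}(R_i-R_i\Pi_{m_E}).$$
Apply Lemma C.1 to the first bracket for each fixed $v$, and to the second for each fixed $u$. Since $\Pi_{m_D}$ is a contraction, integrating over the remaining variable gives
$$\|R_i-A_i\|_2\le C_\alpha\gamma\,\big(m_E^{-\alpha}+m_D^{-\alpha}\big). \tag{8}$$
Each $A_i$ has a coefficient matrix of rank at most $\bar m\le N$. Apply Lemma A.1 with $p_i=A_i$ and $r=dN$, and use $\|\cdot\|_1\le\|\cdot\|_2$. □

## D Approximation rates via temporal product structure

### D.1 Approximation rates

The following standard fact replaces the perturbation analysis.

**Lemma D.1.** *Let $T$ be a compact operator between Hilbert spaces, and let $A=\Pi T\Pi'$ for orthogonal projections $\Pi,\Pi'$. Then $\sigma_n(A)\le\sigma_n(T)$ for all $n$.*

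*Proof.* We may assume $\sigma_n(A)>0$. The first $n$ right singular vectors of $A$ span an $n$-dimensional subspace of the range of $\Pi'$. This subspace contains a unit vector $\phi$ orthogonal to the first $n-1$ right singular vectors of $T$. Therefore
$$\sigma_n(A)\le\|A\phi\|=\|\Pi T\phi\|\le\|T\phi\|\le\sigma_n(T).\qquad\square$$

*Proof of Theorem 4.3.* In orthonormal bases of $\mathcal P_{m_D}$ and $\mathcal P_{m_E}$, the polynomial $A_i=\Pi_{m_D}R_i\Pi_{m_E}$ is an $m_D\times m_E$ matrix. Its SVD reads
$$A_i(u,v)=\sum_{n=1}^{\bar m}\sigma_n(A_i)\,\varphi_{i,n}(u)\,\phi_{i,n}(v),$$
with orthonormal families $\varphi_{i,n}\in\mathcal P_{m_D}$ and $\phi_{i,n}\in\mathcal P_{m_E}$. Let $p_i$ be the sum of the first $N$ terms, so that $\|A_i-p_i\|_2^2=\sum_{n=N+1}^{\bar m}\sigma_n(A_i)^2$. By (8) and Lemma D.1,
$$\|R_i-p_i\|_1\le\|R_i-A_i\|_2+\|A_i-p_i\|_2\le C_\alpha\gamma\big(m_E^{-\alpha}+m_D^{-\alpha}\big)+\Big(\sum_{n=N+1}^{\bar m}\sigma_n(R_i)^2\Big)^{1/2}.$$

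As $p_i$ is a sum of $N$ products, its coefficient matrix factors as $P_iQ_i$, with $P_i\in\mathbb R^{m_D\times N}$ and $Q_i\in\mathbb R^{N\times m_E}$. Lemma A.1, with $P=(P_1,\dots,P_d)$ and $Q=\operatorname{diag}(Q_1,\dots,Q_d)$, now gives (7). The trainable parameters are the $dN(m_E+m_D)$ entries of the $P_i$ and $Q_i$. □

### D.2 Prescribed total sizes

*Proof of Corollary 4.1.* If $m_E<d$, the zero model suffices, since (3) and (6) bound its error by $d\gamma/\beta^2$.

Otherwise let $k=\lfloor m_E/d\rfloor\ge m_E/(2d)$ and $A_i=\Pi_{m_D}R_i\Pi_k$. The operator
$$A=(A_1,\dots,A_d)=\Pi_{m_D}R\,(I_d\otimes\Pi_k)$$
is an $m_D\times dk$ matrix in orthonormal bases, so its rank is at most $\bar m$. Let $(p_1,\dots,p_d)$ be its SVD truncated to rank at most $N$. The Cauchy–Schwarz inequality and Lemma D.1 give
$$\sum_{i=1}^d\|A_i-p_i\|_2\le\sqrt d\,\Big(\sum_{n=N+1}^{\bar m}\sigma_n(R)^2\Big)^{1/2}.$$
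Add the bounds (8), with $k$ in place of $m_E$, and apply Lemma A.1 with $r=N$. The resulting encoder has width $dk\le m_E$. Pad it with stable, uncoupled states. □

## E Necessity of the corrections

These examples justify Remark 4.1 and play no part in the proofs above. They rest on one inequality: for every real $n\times n$ matrix $B$,
$$\sum_{j,l}|\delta_{jl}-B_{jl}|\ge n-\operatorname{rank}B. \tag{9}$$
Indeed, let $E$ be the orthogonal projection onto $\ker B$. Then $n-\operatorname{rank}B=\operatorname{tr}((I-B)E)$, and $|E_{jl}|\le1$.

Fix $\psi\in C_c^\infty((0,1)^2)$ with integral one. All kernels below are smooth and compactly supported, so they define regular targets satisfying (5).

**(a) The tail cannot be multiplied by $\gamma$.** Let $d=N=\beta=1$ and $\rho^*(t,s)=\psi(t,s)+\psi(t-1,s-1)$. The integrals of $\rho^*$ over the four unit squares in $[0,2]^2$ form the $2\times2$ identity matrix. A model with $N=1$ has a kernel of the form $a(t)b(s)$, so its matrix of integrals has rank at most one. By (3) and (9), its error is at least $1$, whatever the widths.

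For the target $\epsilon\rho^*$, the error is thus at least $\epsilon$. The least admissible $\gamma$, the constant $\gamma_y$ and all $\sigma_n$ are proportional to $\epsilon$. Suppose (1) held with $m_E=m_D=m$. Dividing by $\epsilon$ and letting $\epsilon\to0$ would give $1\le Cm^{1/2-\alpha}$ with $C$ independent of $m$. This fails for large $m$.

**(b) The prefactor cannot be $\gamma_y/\beta^2$.** For the kernel $\beta\rho^*(\beta t,\beta s)$ with decay parameter $\beta$, the constant $\gamma_y$ is independent of $\beta$. Rescaling (a) shows that every model with $N=1$ has error at least $1/\beta$. For $m_E=m_D=N=1$, the bound (1) with $\gamma_y$ is $O(\beta^{-2})$. This fails for large $\beta$.

**(c) The sizes in (1) cannot be total sizes.** Let $\alpha=3$, $\beta=1$ and $d=k^2$ with $k$ even. Divide $[0,1]^2$ into $d$ squares $S_i$ of side $1/k$, with lower left corners $(t_i,s_i)$. Set
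$$\rho_i(t,s)=k^{-3}\psi\big(k(t-t_i),\,k(s-s_i)\big).$$
Both the least admissible $\gamma$ and $\gamma_y$ are bounded independently of $k$, and $k^5\int_{S_j}\rho_i=\delta_{ij}$.

Take any model with total sizes $m_E=m_D=N=d/2$. By (2), the functions $\hat\rho_1,\dots,\hat\rho_d$ span a space of dimension at most $m_E$. So the matrix $B_{ij}=k^5\int_{S_j}\hat\rho_i$ has rank at most $d/2$. By (3) and (9), the error is at least $k^{-5}d/2=k^{-3}/2$. The sums in (1) are empty, so that bound is $O(d\cdot d^{-3})=O(k^{-4})$. This fails for large $k$.
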